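# On the Posterior Consistency of Dependent Dirichlet Processes: The Role of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of MacEachern's dependent Dirichlet process when the responses are modeled by the process itself, with no smoothing kernel. The atoms have a stationary Gaussian copula whose spectral density decays at most polynomially, as for every Matérn correlation. For the single-weights process we prove a dichotomy. Suppose that the true law has bounded responses and finite Kullback–Leibler divergence from the centering law, and that the non-atomic part of the design satisfies a power bound on the mass of balls. Then the posterior is consistent if and only if the design has no atoms or is uniform on a finite set. When the design has no atoms, boundedness is not needed, and consistency for the joint law extends to a class of predictor-dependent weights. With $N$ bounded responses at each of $T\ge2$ predictor values, the posterior of a linear functional has an explicit bias of order $N^{-1/T}$. For $T=2$ it also has half the sampling variance.

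**Keywords:** Related probability distributions, Bayesian nonparametrics, Copulas, Posterior consistency, Undominated models, Schrödinger bridge

## 1 Introduction

This paper concerns the recovery of a family of conditional distributions $\{P_x:x\in\mathscr X\}$ under a dependent Dirichlet process (DDP) prior. MacEachern (1999, 2000) defined the process by

$$G_x=\sum_{j\ge1}W_j(x)\,\delta_{\theta_j(x)},\qquad W_j(x)=V_j(x)\prod_{l<j}\{1-V_l(x)\},\tag{1}$$

where the sticks $V_j$ and the atoms $\theta_j$ are independent stochastic processes, chosen so that each $G_x$ is a Dirichlet process. In the single-weights version (wDDP), the sticks do not depend on $x$. This version underlies the ANOVA model of De Iorio et al. (2004), the spatial model of Gelfand et al. (2005) and many others; see Quintana et al. (2022).

The ordinary Dirichlet process (Ferguson 1973) has full weak support, is weakly consistent, and satisfies a Bernstein–von Mises theorem (Lo 1983). Barrientos, Jara and Quintana (2012) extended the first property to the DDP. They parameterized the process by copulas and showed that positive copula densities give full weak support, even with single weights. They closed by raising the question of the asymptotic behavior of the posterior in the conditional setting.

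Later work has treated kernel mixtures of dependent processes. Consistency results are due to Pati et al. (2013), Norets and Pelenis (2014) and Iturriaga et al. (2024), and rates for related mixtures to Norets and Pati (2017). These arguments rest on prior mass in Kullback–Leibler neighborhoods of the truth. They do not apply to (1) itself, every draw of which is singular with respect to a continuous truth. Nor is the posterior conjugate. For two samples, Ascolani et al. (2024) described it as a mixture over latent matchings, which they call hyper-ties. Modifications of the Dirichlet process can be inconsistent in such undominated settings (James 2008; Linero 2026), as can the Dirichlet process with bivariate censored data (Ghosh et al. 2006, following an example of Pruitt). To our knowledge, the consistency of the DDP itself has not been decided.

We decide it for the wDDP with Gaussian copulas whose spectral density decays at most polynomially. All these priors have full weak support, but their consistency depends on the distribution $Q$ of the predictors.

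1. If $Q$ gives balls of radius $r$ mass $O(r^a)$ for some $a>0$, the posterior is consistent at every truth with finite Kullback–Leibler divergence from the centering law. No continuity in $x$ is required. The averaged predictive density also converges in Kullback–Leibler divergence, although the model contains no kernel.
2. If $Q$ has an atom and is not uniform on a finite set, the posterior is inconsistent at every absolutely continuous truth with sufficiently light tails.
3. If $Q$ is uniform on $T$ points, the posterior is consistent at absolutely continuous truths with bounded responses. However, with exactly $N$ responses at each of $T\ge2$ points, the rate for linear functionals is $N^{-1/T}$, and credible intervals undercover.

The first result is the main one. Its proof compares the truth with a mixture of about $n^{1-b}$ random curves, for a small $b>0$. With so many curves, each is observed sparsely, and the uncertainty in interpolating them does the work of a kernel. We combine the merging criterion of Barron (1988), a soft covering estimate in the style of Wyner (1975) and Han and Verdú (1993), and the sequential coupling of Marton (1986).

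Section 2 describes the model and its posterior. Section 3 proves the three results and extends the first to other stick-breaking weights. Section 4 discusses what remains open. Two lemmas are proved in Appendix A.

## 2 The dependent Dirichlet process and its posterior

### 2.1 Copulas and the sampling model

Let $\mathscr X\subset\mathbb R^d$ be compact. Throughout, $Z$ is a centered stationary Gaussian process on $\mathbb R^d$ with unit variance, continuous paths, and a spectral density $f$ such that

$$f(\omega)\ge c\,(1+|\omega|)^{-d-\beta}\quad\text{for some }c,\beta>0.\tag{2}$$

This covers all Matérn correlations and all powered exponential correlations with exponent below 2. Let $\nu$ be the law of $Z$ on $C(\mathscr X)$.

The atoms have the copulas of $Z$ and marginal distributions $G^0_x$. Suppose that the distribution function $G^0_x(y)$ is jointly continuous and strictly increasing in $y\in\mathbb R$. Then $(x,y)\mapsto(x,\Phi^{-1}\{G_x^0(y)\})$ is a homeomorphism, where $\Phi$ is the standard normal distribution function. We work on this scale, so $G_x^0=N(0,1)$ and the $\theta_j$ are iid with law $\nu$.

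Until Section 3.5 the prior is the wDDP: the $V_j$ are iid $\mathrm{Beta}(1,\alpha)$ variables, with $\alpha>0$ fixed. The model states that, given $G$ and the predictors, the responses are independent with $Y_i\sim G_{X_i}$.

Unless a fixed design is specified, the data $z_i=(X_i,Y_i)$ are in fact iid from $P(dx,dy)=Q(dx)P_x(dy)$. We always assume that $P$ has a density $p$ with respect to

$$\lambda=Q\otimes N(0,1).$$

For a finite collection $z_B=(x_i,y_i)_{i\in B}$ with distinct $x_i$, let $c(z_B)$ be the density of $(Z(x_i))_{i\in B}$ at $(y_i)_{i\in B}$ with respect to $N(0,1)^{\otimes B}$. This is the copula density. It is continuous and positive by Lemma 1, so the support theorem of Barrientos et al. (2012, Theorem 2) applies. We set $c(z_\emptyset)=1$.

### 2.2 The posterior distribution

The measure $H=\sum_jW_j\delta_{\theta_j}$ is a Dirichlet process $\mathrm{DP}(\alpha\nu)$ on $C(\mathscr X)$, and $G_x$ is its image under evaluation at $x$. Grouping the observations that come from the same curve gives a partition $\mathfrak p$ of $\{1,\dots,n\}$. Its prior probability is proportional to $\prod_{B\in\mathfrak p}\alpha(|B|-1)!$.

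Call $\mathfrak p$ *admissible* if the predictors within each block are distinct. An inadmissible partition forces a tie among the responses, which has probability zero under $P$. The posterior can therefore be generated in three steps.

(a) Draw an admissible partition with probability

$$\Pi(\mathfrak p\mid z_1,\dots,z_n)\propto\prod_{B\in\mathfrak p}\alpha\,(|B|-1)!\,c(z_B).\tag{3}$$

(b) Independently for each block, draw $\theta_B$ from $\nu$ conditioned on $\theta_B(X_i)=Y_i$, $i\in B$.

(c) Draw $H$ from $\mathrm{DP}\big(\alpha\nu+\sum_B|B|\,\delta_{\theta_B}\big)$.

Let $M_n$ be the prior predictive law of $(z_1,\dots,z_n)$, with predictors iid from $Q$. The partition into singletons shows that $P^n\ll\lambda^n\ll M_n$. Hence nothing below depends on the version of the posterior.

## 3 The main results

### 3.1 Preliminaries

We write $\mu\varphi=\int\varphi\,d\mu$, and $C$ denotes constants that may change from line to line. Let $\mathbb P_n$ be the joint law under which the data come from $P^n$ and the parameters come from the posterior.

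The posterior is *consistent* if

$$\int d_W(G_x,P_x)\,Q(dx)\to0\quad\text{in }\mathbb P_n\text{-probability},$$

where $d_W$ is the bounded Lipschitz metric. It is *jointly consistent* if $\iint h(x,y)\,G_x(dy)Q(dx)\to Ph$ in $\mathbb P_n$-probability for every bounded continuous $h$. Consistency implies joint consistency.

We use the variational inequality for the Kullback–Leibler divergence. For probability measures $\mu,\mu'$ and measurable $h\ge0$,

$$\mu h\le \mathrm{KL}(\mu\|\mu')+\log\mu'e^h.\tag{4}$$

In particular, $\mu(E)\log\{1/\mu'(E)\}\le\mathrm{KL}(\mu\|\mu')+\log2$ for every event $E$.

Let $\mathbb M_n$ be the prior joint law of the parameters and the data. It has the same conditional law given the data as $\mathbb P_n$, so $\mathrm{KL}(\mathbb P_n\|\mathbb M_n)=\mathrm{KL}(P^n\|M_n)$. This gives a form of Barron's criterion: for any $c>0$,

$$\mathrm{KL}(P^n\|M_n)=o(n)\ \text{ and }\ \mathbb M_n(E_n)=O(e^{-cn})\quad\Longrightarrow\quad\mathbb P_n(E_n)\to0.\tag{5}$$

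### 3.2 Consistency for designs without atoms

Assume that, for some $a>0$ and all $x$ and $r$,

$$Q\{x':|x'-x|\le r\}\le Cr^a.\tag{6}$$

This holds, for example, if one coordinate of the predictor has a bounded density. Let $\bar P_n$ be the average over $i=0,\dots,n-1$ of the predictive laws $Q(dx)\,E\{G_x(dy)\mid z_1,\dots,z_i\}$.

**Theorem 1.** *Let $G$ be a wDDP satisfying (2). If $Q$ satisfies (6) and $\mathrm{KL}(P\|\lambda)<\infty$, then*

*(i) $\mathrm{KL}(P^n\|M_n)=o(n)$;*

*(ii) $E\,\mathrm{KL}(P\|\bar P_n)\to0$;*

*(iii) the posterior is consistent.*

**Proof:** We first bound $M_n$ below by a model with $K$ equally weighted curves. We then tilt that model so that each observation has law exactly $P$. Changing a small multiple of $n/\log n$ observations turns a tilted sample into an iid sample, and each changed observation can be given its own curve at a cost of order $\log n$.

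Fix $\epsilon>0$ and set

$$b=\min\{1/8,\ a/(12\beta)\},\qquad K=\lceil n^{1-b}\rceil.$$

In Steps 1–4, $n$ is large, and the constants $C$ do not depend on $\epsilon$.

*Step 1: reduction to equal weights.* Let $v_k=1/(K+2-k)$ for $1\le k\le K$. For $0\le J\le n$, let $\mathscr E_J$ be the event that

$$n^{-4}\le V_j\le n^{-2}\quad(j\le J),\qquad e^{-\epsilon/2}v_k\le V_{J+k}\le v_k\quad(k\le K).$$

The $\mathrm{Beta}(1,\alpha)$ density is bounded below on $[0,1/2]$, and $K\log n=o(n)$. Hence

$$\Pr(\mathscr E_J)\ge\exp(-\epsilon n-CJ\log n),\qquad0\le J\le n.\tag{7}$$

Since $v_k\prod_{l<k}(1-v_l)=1/(K+1)$, on $\mathscr E_J$ we have $W_j\ge n^{-5}$ for $j\le J$ and $W_{J+k}\ge e^{-\epsilon}/K$ for $k\le K$.

Define a *reference model* as follows. Draw $\theta_1,\dots,\theta_K$ iid from $\nu$, labels $s_1,\dots,s_n$ iid uniform on $\{1,\dots,K\}$, and $X_1,\dots,X_n$ iid from $Q$, all independently. Put $Y_i=\theta_{s_i}(X_i)$, and let $\bar M$ be the law of the resulting data.

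By (6) the predictors are almost surely distinct. So the subvector $z_A$ has the positive density

$$\bar m(z_A)=K^{-|A|}\sum_{s\in\{1,\dots,K\}^A}\ \prod_{k}c(z_{s^{-1}(k)})$$

with respect to $\lambda^A$. Likewise $M_n$ has the density

$$m_n(z)=\sum_{s\in\mathbb N^n}E\Big(\prod_iW_{s_i}\Big)\prod_kc(z_{s^{-1}(k)}).$$

Let $S\subset\{1,\dots,n\}$ have $J$ elements. Keep only the terms in which the elements of $S$ receive the labels $1,\dots,J$ in order and all other labels lie in $\{J+1,\dots,J+K\}$. Restricting the expectation to $\mathscr E_J$ gives, simultaneously for all $S$,

$$m_n(z)\ge\exp(-2\epsilon n-C|S|\log n)\,\bar m(z_{S^c}).\tag{8}$$

*Step 2: the tilted model.* Lemma 2 provides a law $\pi_0$ on $C(\mathscr X)$ with $d\pi_0/d\nu\le L<\infty$ and the following property. If $(\theta,X)\sim\pi_0\otimes Q$, then $(X,\theta(X))$ has a positive $\lambda$-density $q$ with $P\log(p/q)\le\epsilon$. Put

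$$\Gamma(d\theta,dx)=\frac pq\big(x,\theta(x)\big)\,\pi_0(d\theta)\,Q(dx).$$

This is a probability measure under which $(X,\theta(X))\sim P$. Disintegrate it as $\pi(d\theta)Q_\theta(dx)$. By the chain rule,

$$\mathrm{KL}(\pi\|\pi_0)+\int\mathrm{KL}(Q_\theta\|Q)\,\pi(d\theta)=P\log(p/q)\le\epsilon.$$

The *tilted model* differs from the reference model in that the curves are drawn from $\pi$ and $X_i$ is drawn from $Q_{\theta_{s_i}}$. Given the labels, each tilted observation has law $P$. The divergence of the tilted model from the reference model, including curves and labels, is at most

$$K(\epsilon+\log L)+n\epsilon\le2\epsilon n.\tag{9}$$

The same bound holds for all marginals. In particular $\mathrm{KL}(M'\|\bar M)\le2\epsilon n$, where $M'$ is the law of the tilted data $z'_1,\dots,z'_n$.

*Step 3: the tilted data are nearly iid.* Let $\mathscr F_i$ be generated by the labels and observations before index $i$. Let $R_{ik}$ be the law of $z_i'$ given $\mathscr F_i$ and $s_i=k$ in the tilted model. Let $\bar R_{ik}$ be the corresponding kernel of the reference model, evaluated at the same history. By (9) and the chain rule,

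$$\sum_{i=1}^nD_i\le2\epsilon n,\qquad D_i=E\,\mathrm{KL}(R_{is_i}\|\bar R_{is_i}).$$

The measure $R_{ik}$ depends only on the earlier observations with label $k$. Given the earlier labels, $R_{i1},\dots,R_{iK}$ are therefore independent, each with mean $P$. Also $R_{ik}\ll\bar R_{ik}\ll\lambda$ and $R_{ik}\{p=0\}=0$ almost surely, so $h_{ik}=dR_{ik}/dP$ exists.

Split $h_{ik}$ at a level $\tau$. The part $h_{ik}1\{h_{ik}\le\tau\}$ has pointwise variance at most $\tau$, and we bound the other part in $L^1$. This gives

$$\delta_i:=E\Big\|\frac1K\sum_kR_{ik}-P\Big\|_{TV}\le\frac12\sqrt{\tau/K}+\Pr\{h_{is_i}(z_i')>\tau\}.\tag{10}$$

To bound the last term, write $z_i'=(x,y)$ and let $\rho$ be the value of $dR_{is_i}/d\bar R_{is_i}$ at $z'_i$. Let $\sigma^2$ be the conditional variance of $Z(x)$ given the values of $Z$ at the earlier predictors with label $s_i$. Under $\bar R_{is_i}$ the predictor has law $Q$ and the response is conditionally normal, so

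$$h_{is_i}(z'_i)\le\frac{\rho\,e^{y^2/2}}{\sigma\,p(z_i')}.$$

Let $r=n^{-1/(4\beta)}$, and let $A$ be the union of the balls of radius $r$ around those earlier predictors. Consider four events.

- The event $\{\rho>n^b\}$ has probability at most $D_i/(b\log n-1)$. Indeed, $u\log u-u+1$ is nonnegative, and it exceeds $u(b\log n-1)$ for $u>n^b$.
- The event $\{\rho\le n^b,\ x\in A\}$ has probability at most $n^bE\,Q(A)\le Cn^b(n/K)r^a\le Cn^{-b}$.
- The event $\{p(z_i')<n^{-b}\}$ has probability at most $n^{-b}$, since $z'_i\sim P$.
- The event $\{e^{y^2/2}>n^b\}$ has probability $o(1/\log n)$, since $\int y^2dP<\infty$ by (4).

Outside these events, Lemma 1 gives $\sigma^2\ge c_0n^{-1/4}$, and so $h_{is_i}(z_i')\le\tau:=c_0^{-1/2}n^{3b+1/8}$. For this choice $\tau/K\le Cn^{-3/8}$. Summing (10) over $i$ yields

$$\sum_i\delta_i\le\frac{3\epsilon n}{b\log n}.$$

Now construct $z$ and $z'$ together, one index at a time. Given the past, draw $(z_i',z_i)$ from a maximal coupling of $K^{-1}\sum_kR_{ik}$ and $P$. Then draw $s_i$ from its conditional law given $\mathscr F_i$ and $z_i'$. The result satisfies $z\sim P^n$ and $z'\sim M'$, and the set $S=\{i:z_i\ne z_i'\}$ satisfies

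$$E|S|\log n\le3\epsilon n/b.\tag{11}$$

*Step 4: proof of (i) and (ii).* For $A\subset\{1,\dots,n\}$ define

$$F_A(z)=\frac{\prod_{i\notin A}p(z_i)}{\bar m(z_{A^c})},\qquad F=\sum_An^{-|A|}F_A.$$

Each $F_A$ integrates to one under $\bar M$, so $\bar MF=(1+1/n)^n\le e$. By (4) and (9),

$$E\log\{1+F(z')\}\le2\epsilon n+\log(1+e).$$

Because $z$ and $z'$ agree outside $S$, we have $F_S(z)=F_S(z')\le n^{|S|}F(z')$. Together with (8), this gives

$$\log\frac{\prod_ip(z_i)}{m_n(z)}\le2\epsilon n+C|S|\log n+\sum_{i=1}^n\{\log p(z_i)-\log n\}_++\log\{1+F(z')\}.$$

The sum on the right has expectation $o(n)$, because $(\log p)_+$ is $P$-integrable. Taking expectations and using (11), we get $\limsup_n n^{-1}\mathrm{KL}(P^n\|M_n)\le C\epsilon$. Since $\epsilon$ is arbitrary, (i) follows.

By the chain rule and convexity, $E\,\mathrm{KL}(P\|\bar P_n)\le n^{-1}\mathrm{KL}(P^n\|M_n)$. This proves (ii).

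*Step 5: proof of (iii).* Fix $\eta>0$ and a 1-Lipschitz function $\varphi:\mathbb R\to[0,1]$. Put

$$u_\theta(x)=\varphi(\theta(x))-P_x\varphi,\qquad g(x)=G_x\varphi-P_x\varphi=\sum_jW_ju_{\theta_j}(x).$$

We use Theorem 2.1 of van der Vaart and van Zanten (2008), with centering function zero, $C=2$ and constant radius $\eta/7$. For large $n$ it gives a set of $\nu$-probability at least $1-e^{-2n\eta^2/49}$ that has an $\eta$-net $\mathscr N_n$, in the supremum norm, with $\log|\mathscr N_n|\le n\eta^2/4$. For $\vartheta\in\mathscr N_n$ let

$$U_\vartheta=\frac1n\sum_iu_\vartheta(X_i)\{\varphi(Y_i)-P_{X_i}\varphi\}.$$

Under $\mathbb M_n$, each of the following statements fails with exponentially small probability:

- $\sum_{j>n}W_j\le\eta$, since this sum has mean $\{\alpha/(1+\alpha)\}^n$;
- each of $\theta_1,\dots,\theta_n$ is within $\eta$ of $\mathscr N_n$;
- $|U_\vartheta-Q(u_\vartheta g)|\le\eta$ for all $\vartheta\in\mathscr N_n$, since Hoeffding's inequality given $G$ bounds each failure probability by $2e^{-n\eta^2/2}$.

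By (i) and (5), all three hold with $\mathbb P_n$-probability tending to one. So does $\max_\vartheta|U_\vartheta|\le\eta$, by Hoeffding's inequality under $P^n$. On the intersection of these events, $Q(u_{\theta_j}g)\le3\eta$ for all $j\le n$, and therefore

$$Qg^2=\sum_jW_j\,Q(u_{\theta_j}g)\le4\eta.$$

Letting $\varphi$ range over a countable convergence-determining class proves (iii). □

### 3.3 Inconsistency for designs with atoms

Two different responses at the same predictor value cannot lie on one curve. Replicates therefore force the posterior to use a number of curves proportional to $n$, and many of those curves remain poorly determined.

**Theorem 2.** *Let $G$ be a wDDP satisfying (2). Suppose that $Q$ has an atom and is not uniform on a finite set. There is $v>0$, depending only on $Q$ and $Z$, with the following property. If $P\ll\lambda$ and $\int e^{y^2/v}dP<\infty$, then for some bounded continuous $\varphi$, almost surely,*

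$$\liminf_nE\Big(\int G_x\varphi\,Q(dx)\ \Big|\ z_1,\dots,z_n\Big)>\int P_x\varphi\,Q(dx).$$

*In particular, the posterior is not jointly consistent.*

**Proof:** We claim that there are $r,q,\kappa\in(0,1]$ such that, almost surely for large $n$, every admissible partition has at least $\kappa n$ blocks $B$ with

$$Q\{x:|x-X_i|\ge r\text{ for all }i\in B\}\ge q.\tag{12}$$

Suppose first that $Q$ has finite support. Choose support points with $Q\{x'\}>Q\{x''\}$. The observations at $x'$ lie in distinct blocks, so eventually at least $n(Q\{x'\}-Q\{x''\})/2$ blocks have no observation at $x''$. These blocks satisfy (12) with $q=Q\{x''\}$ and any $r$ below the spacing of the support.

Suppose next that the support is infinite. Let $w$ be the mass of an atom and let $L=\lceil4/w\rceil$. Eventually there are at least $3wn/4$ blocks, and at most $wn/4$ of them have more than $L$ elements. Choose $L+1$ support points at mutual distances greater than $4r$, for some $r\le1$. A block with at most $L$ elements has no predictor within $2r$ of at least one of these points. The ball of radius $r$ around that point has positive mass, and the claim follows.

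Put $v=c_0r^\beta$, with $c_0$ from Lemma 1. For a block satisfying (12) and any $x$ in the set appearing there, $\theta_B(x)$ is normal with variance at least $v$. Let $\varphi(y)=\min\{1,(|y|-u)_+\}$, where $u>0$. By steps (b) and (c) of Section 2.2, the posterior mean of $\int G_x\varphi\,Q(dx)$ is at least

$$\frac{\kappa n}{\alpha+n}\,q\,\Phi\Big(-\frac{u+1}{\sqrt v}\Big).$$

On the other hand, $\int P_x\varphi\,Q(dx)\le Ce^{-u^2/v}$. Taking $u$ large completes the proof. □

### 3.4 Balanced designs

Fix distinct predictor values $x_1,\dots,x_T$, with $T\ge2$, which we call levels. Suppose that each $P_t=P_{x_t}$ is absolutely continuous with compact support $E_t$. For $y\in E=\prod_tE_t$, write $c(y)$ for the copula density at all $T$ levels, and $c(y_{-t})$ for the copula density with level $t$ omitted.

There is exactly one coupling of $P_1,\dots,P_T$ of the form

$$\gamma(dy)=c(y)\prod_t\eta_t(dy_t),\tag{13}$$

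where the $\eta_t$ are finite measures. It is the multi-marginal Schrödinger bridge (see Carlier and Laborde 2020); existence and uniqueness also follow from Step 2 below. Define constants $q_t$, probability measures $\zeta_t$ and a number $\mu$ by

$$q_t\,\zeta_t(dy_{-t})=c(y_{-t})\prod_{s\ne t}\eta_s(dy_s),\qquad\mu=\frac1{T-1}\Big\{\alpha\,(T-1)!\prod_tq_t\Big\}^{1/T}.$$

Neither $\zeta_t$ nor $\mu$ depends on how the factors in (13) are scaled. For bounded continuous $\varphi$, put

$$k_s\varphi(y_{-s})=E\{\varphi(Z(x_s))\mid Z(x_t)=y_t,\ t\ne s\},$$

$$\Lambda_s(\varphi)=\frac\mu T\sum_{t\ne s}\Big\{\int k_s\varphi\,d\zeta_s-\int\varphi(y_s)\,d\zeta_t\Big\}.$$

Let $n_t$ be the number of responses at level $t$, and let $\hat P_t$ be their empirical distribution.

**Theorem 3.** *Let $G$ be a wDDP satisfying (2), and let $P_1,\dots,P_T$ be as above.*

*(i) If $n_t/n\to1/T$ for all $t$, then almost surely $d_W(G_{x_s},P_s)\to0$ in posterior probability, for every $s$.*

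*(ii) Suppose that $n_1=\dots=n_T=N$. For every $s$ and every bounded continuous $\varphi$, almost surely, the following limits hold under the posterior:*

$$\sqrt N\,(G_{x_s}\varphi-\hat P_s\varphi)\to N\big(\Lambda_s(\varphi),\ \tfrac12\mathrm{Var}_{P_s}\varphi\big)\ \text{ in law},\qquad\text{if }T=2,$$

$$N^{1/T}(G_{x_s}\varphi-P_s\varphi)\to\Lambda_s(\varphi)\ \text{ in probability},\qquad\text{if }T\ge3.$$

**Proof:** Fix a data sequence whose responses are distinct, lie in the sets $E_t$, and satisfy $\hat P_t\to P_t$ weakly. All probabilities below are posterior probabilities. By compactness, each factor in (3) lies in $[1/C,C]$. Call a block *full* if it has an observation at every level. Steps 2–4 compare partitions through local moves, as in the switching method of random graph enumeration (McKay and Wormald 1991).

*Step 1: almost all blocks are full.* Let $N=\max_tn_t=n_{t^*}$ and $D=|\mathfrak p|-N\ge0$. There are at most $k^n/k!\le e^nn^{n-k}$ partitions with $k$ blocks. There are at least $\prod_{t\ne t^*}n_t!\ge(n/C)^{n-N}$ admissible partitions with $N$ blocks. Hence, for each $\epsilon>0$,

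$$\Pr(D\ge\epsilon n)\le C^nn^{-\epsilon n}\to0.$$

The number of blocks that are not full is at most $T|\mathfrak p|-n=o_P(n)$. By step (c) of Section 2.2, given the partition and the curves, $G_{x_s}\varphi$ then has mean $\hat P_s\varphi+o_P(1)$ and variance $O(1/n)$. This proves (i). From now on, all $n_t$ equal $N$.

*Step 2: the full blocks follow $\gamma$.* Let $\gamma_N=N^{-1}\sum_{B\text{ full}}\delta_{y_B}$. We show that $\gamma_N\to\gamma$ weakly in probability. For perfect matchings of two samples, the corresponding limit was obtained by Harchaoui et al. (2020) by another method.

Let $\sigma_t$ exchange the $t$th coordinates of a pair $(y,y')\in E^2$. For continuous $F$ on $E^2$, put

$$R(\gamma_N)=\iint\frac{(F-F\circ\sigma_t)(y,y')}{c(y)c(y')}\,\gamma_N(dy)\gamma_N(dy').$$

Consider partitions with two marked full blocks $y,y'$. Exchanging their level-$t$ observations is an involution. It preserves $\Pi(\mathfrak p\mid\text{data})/\{c(y)c(y')\}$, reverses the sign of $F-F\circ\sigma_t$, and changes $R(\gamma_N)$ by $O(1/N)$. Expand one factor of $R(\gamma_N)^2$ as a sum over pairs of blocks and apply the involution. This gives $ER(\gamma_N)^2=-ER(\gamma_N)^2+O(1/N)$, so $R(\gamma_N)\to0$.

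Let $\gamma'$ be any subsequential limit in law of $\gamma_N$. By Step 1 it has marginals $P_t$ almost surely. Take $F(y,y')=f(y_t)g(y_{-t})$, with $f$ and $g$ in countable dense sets. The measure $\eta=\gamma'/c$ then satisfies $\eta(fg)\eta(1)=\eta(f)\eta(g)$ for every $t$. So $\eta$ is a product measure, and $\gamma'$ has the form (13).

If two couplings $\gamma,\gamma'$ have this form, their factors have densities with respect to the $P_t$ that are bounded above and below. Thus $\log(d\gamma/d\gamma')=\sum_th_t(y_t)$ with bounded $h_t$. Since the marginals agree, $\mathrm{KL}(\gamma\|\gamma')+\mathrm{KL}(\gamma'\|\gamma)=0$. The limit is therefore unique.

*Step 3: blocks lacking two levels are negligible.* Exactly $D$ blocks lack any given level. If $D\le N/(2T)$, at least $N/2$ blocks are full.

Fix $s\ne t$. Take a block lacking both levels and a full block, and move the level-$t$ observation of the second block into the first. This preserves $D$ and changes the probability of the partition by a bounded factor. Any resulting partition arises in at most $D^2$ ways. So the number $U$ of blocks lacking at least two levels satisfies

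$$E(U\mid D)\le CD^2/N\quad\text{on }\{D\le N/(2T)\}.$$

By Step 1, $U/\max(D,1)\to0$ in probability.

*Step 4: blocks lacking one level.* Say that a block has *type $t$* if it lacks level $t$ only, and let $\xi_t=\sum_{B\text{ of type }t}\delta_{y_B}$.

Choose distinct full blocks $y^1,\dots,y^T$. Remove the level-$t$ observation from $y^t$, for each $t$, and collect the removed observations in a new block $y^*=(y^1_1,\dots,y^T_T)$. This is a bijection onto the partitions with one marked full block and one marked block of each type. By (3), it multiplies the probability of the partition by

$$J(y^1,\dots,y^T)=\frac{\alpha\,(T-1)!}{(T-1)^T}\,c(y^*)\prod_t\frac{c(y^t_{-t})}{c(y^t)}.$$

For continuous $f_t\ge0$, let $L=N^{1-T}\prod_t\xi_tf_t$, and let $L'$ be the value of $L$ after the move. The bijection shows that, for bounded $\psi$,

$$E\{\gamma_N(E)\,L\,\psi(L)\}=E\Big\{N^{-T}\sum_{y^1,\dots,y^T}J(y^1,\dots,y^T)\prod_tf_t(y^t_{-t})\,\psi(L')\Big\}.\tag{14}$$

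For $\psi=1$, the expression in braces on the right is bounded. By Step 2 and (13), it converges in probability to

$$\ell=\int J\prod_tf_t\,d\gamma^{\otimes T}=\mu^T\prod_t\zeta_tf_t.$$

Take $\psi=1$ and all $f_t=1$. Since $\gamma_N(E)\to1$ and $D-U\le\xi_t1\le D$, we obtain $D=O_P(N^{1-1/T})$. For general $f_t$, it follows that $L$ is tight and that, uniformly over moves,

$$|L'-L|\le CN^{1-T}(D+1)^{T-1}=o_P(1).$$

Now (14) gives $E\{(L-\ell)\psi(L)\}\to0$ for every continuous $\psi$ with compact support. Choosing $\psi(u)$ to be $u-\ell$ times a nonnegative cutoff shows that $L\to\ell$ in probability. Apply this first with all $f_t=1$, and then with all but one equal to 1. We conclude that, in probability,

$$D/N^{1-1/T}\to\mu,\qquad\xi_t/N^{1-1/T}\to\mu\,\zeta_t\ \text{ weakly}.\tag{15}$$

*Step 5: proof of (ii).* Let $\bar\varphi=\varphi-\hat P_s\varphi$ and $a_B=\bar\varphi(\theta_B(x_s))$. The gamma representation of the Dirichlet process gives

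$$G_{x_s}\bar\varphi=\frac{\sum_B|B|a_B+\sum_B(\Gamma_B-|B|)a_B+O_P(1)}{TN\{1+o_P(1)\}},$$

where, given the partition, the $\Gamma_B\sim\mathrm{Gamma}(|B|,1)$ are independent of each other and of the curves.

The $a_B$ sum to zero over the blocks that contain level $s$. The remaining $a_B$ are bounded and independent given the partition. Therefore, by Step 3 and (15),

$$\begin{aligned}\sum_B|B|a_B&=(T-1)\,\xi_s(k_s\bar\varphi)-\sum_{t\ne s}\int\bar\varphi(y_s)\,d\xi_t+O(U)+O_P(\sqrt D)\\&=TN^{1-1/T}\{\Lambda_s(\varphi)+o_P(1)\}.\end{aligned}$$

Given the partition and the curves, $\sum_B(\Gamma_B-|B|)a_B$ has independent centered terms with bounded fourth moments. Its variance is $TN\{\mathrm{Var}_{P_s}\varphi+o_P(1)\}$. The central limit theorem gives the result for $T=2$.

For $T\ge3$, this sum is $O_P(\sqrt N)=o_P(N^{1-1/T})$. Also $N^{1/T}(\hat P_s\varphi-P_s\varphi)\to0$ for almost every data sequence, which completes the proof. □

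The functional $\Lambda_s$ is never identically zero. It is positive whenever $\varphi\ge0$ vanishes on $E_s$ but not everywhere. So the rate $N^{-1/T}$ is exact at every truth covered by the theorem.

For $T\ge3$, equal-tailed credible intervals for $P_s\varphi$ have limiting coverage zero whenever $\Lambda_s(\varphi)\ne0$. For $T=2$ and $\mathrm{Var}_{P_s}\varphi>0$, the 95% interval has limiting coverage at most $2\Phi(1.96/\sqrt2)-1<0.84$, even when the bias vanishes.

Theorems 1–3 combine into the following dichotomy. A one-point design is the case of the ordinary Dirichlet process.

**Corollary 1.** *Let $G$ be a wDDP satisfying (2). Suppose that the non-atomic part of $Q$ satisfies (6), that the responses are bounded, and that $\mathrm{KL}(P\|\lambda)<\infty$. Then the posterior is consistent if and only if $Q$ has no atoms or is uniform on a finite set. The same is true of joint consistency.*

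### 3.5 Extensions to more general dependent processes

Steps 1–4 of the proof of Theorem 1 use the law of the sticks only through (7). They therefore apply to other processes of the form (1).

**Theorem 4.** *Let the atoms, $Q$ and $P$ be as in Theorem 1. Let the sticks be independent of each other and of the atoms, and of one of the following two kinds.*

*(a) The general DDP. Each $V_j$ has $\mathrm{Beta}(1,\alpha)$ marginals and the copulas of a continuous stationary Gaussian process $Z'$. This process satisfies (2) and $E\{Z'(x)-Z'(0)\}^2\le C|x|^\delta$ for some $\delta>0$.*

*(b) Two-parameter Poisson–Dirichlet weights. Each $V_j\sim\mathrm{Beta}(1-\sigma,\alpha+j\sigma)$ is constant in $x$, where $0<\sigma<1$ and $\alpha>0$.*

*Then conclusions (i) and (ii) of Theorem 1 hold, and the posterior is jointly consistent.*

**Proof:** Require the inequalities defining $\mathscr E_J$ to hold for all $x\in\mathscr X$, and replace $W_{s_i}$ by $W_{s_i}(x_i)$ in the formula for $m_n$. Once (7) is verified, Steps 1–4 are unchanged. Joint consistency then follows from (5). Indeed, under $\mathbb M_n$ the average $n^{-1}\sum_ih(z_i)$ concentrates exponentially around $\iint h\,dG_x\,dQ$, while under $P^n$ it converges to $Ph$.

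In case (a), standardize $Z'$ and write $V_j=F^{-1}(\Phi(Z_j'))$, where $F(v)=1-(1-v)^\alpha$. Each constraint in $\mathscr E_J$ confines $Z_j'$ to an interval whose endpoints are $O(\sqrt{\log n})$. We have $(\log\Phi)'(u)\le C(1+|u|)$, and $F(v)/F(e^{-\epsilon/2}v)$ is bounded away from 1 on $(0,1/2]$. So the last $K$ intervals have length at least $c_\epsilon/\sqrt{\log n}$. For the first $J$ intervals the corresponding ratio is of order $n^2$, so they have length at least 2 for large $n$.

Constants belong to the Cameron–Martin space by Lemma 1. Hence, for real $u$ and $0<w\le1$,

$$\Pr(\|Z'-u\|_\infty\le w)\ge e^{-Cu^2}\Pr(\|Z'\|_\infty\le w)\ge\exp(-Cu^2-Cw^{-2d/\delta}).$$

The second inequality is Talagrand's entropy bound for small balls (see Li and Shao 2001, Section 3). Thus $-\log\Pr(\mathscr E_J)\le CJ\log n+C_\epsilon K(\log n)^C$, which gives (7).

In case (b), the density of $V_j$ is at least $C^{-1}e^{-2(\alpha+j)v}$ on $(0,1/2]$, and $\sum_kv_k\le\log(K+1)$. Thus $-\log\Pr(\mathscr E_J)\le C(J+K)\log n+C_\epsilon K$, which again gives (7). □

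Case (b) contrasts with the exchangeable setting, where the two-parameter Poisson–Dirichlet process is inconsistent at every continuous distribution other than its centering distribution (James 2008).

## 4 Concluding remarks and future research

Full weak support does not settle the consistency of a dependent Dirichlet process. Under the conditions of Corollary 1, one and the same prior is consistent when no predictor value is repeated and inconsistent when two groups are sampled in unequal proportions. Balancing the groups restores consistency, but not valid credible intervals. These negative results concern direct use of the process, and they do not contradict the consistency theorems for kernel mixtures.

Several questions remain open. Condition (2) excludes the squared exponential correlation, whose conditional variances decay too quickly for Step 3 of Theorem 1. That theorem gives convergence in $Q$-measure, with no rate and no claim at a prescribed predictor value. Finally, for predictor-dependent weights we have proved only joint consistency, and only for designs satisfying (6).

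## Appendix A

The first lemma is standard. Its second part is the local nondeterminism argument of Pitt (1978).

**Lemma 1.** *Assume (2).*

*(a) The support of $\nu$ is $C(\mathscr X)$, and its Cameron–Martin space contains the constants.*

*(b) There is $c_0>0$ such that $\mathrm{Var}\{Z(x)\mid Z(x_1),\dots,Z(x_j)\}\ge c_0r^\beta$ whenever $0<r\le1$ and $\min_i|x-x_i|\ge r$.*

**Proof:** Write $h\in C_c^\infty(\mathbb R^d)$ as $h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega$. By the Cauchy–Schwarz inequality, for any finite set of points $x_l'$ and coefficients $a_l$,

$$\Big|\sum_la_lh(x_l')\Big|^2\le\mathrm{Var}\Big\{\sum_la_lZ(x_l')\Big\}\int\frac{|\hat h|^2}f.\tag{16}$$

The integral is finite by (2). So the restriction of $h$ to $\mathscr X$ lies in the Cameron–Martin space. These restrictions include the constants and are dense in $C(\mathscr X)$. The support of a centered Gaussian measure is the closure of that space (Bogachev 1998, Chapter 3), which proves (a).

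For (b), take $h=h_0((\cdot-x)/r)$, where $h_0$ is smooth, is supported in the open unit ball, and satisfies $h_0(0)=1$. Then $h(x)=1$, $h(x_i)=0$ for all $i$, and $\int|\hat h|^2/f\le Cr^{-\beta}$. Apply (16) to the error of the best linear predictor of $Z(x)$. □

**Lemma 2.** *Assume (2) and $\mathrm{KL}(P\|\lambda)<\infty$. Let $\mathscr C$ be the set of $\lambda$-densities of $(X,\theta(X))$, where $(\theta,X)\sim\pi_0\otimes Q$ and $d\pi_0/d\nu$ is bounded. For every $\epsilon>0$ there is a positive $q\in\mathscr C$ with $P\log(p/q)\le\epsilon$.*

**Proof:** The set $\mathscr C$ is convex and contains the constant 1. We first show that $p$ belongs to its closure in $L^1(\lambda)$. If not, the Hahn–Banach theorem gives a bounded Borel function $h$ such that

$$Ph>m:=\sup_{q\in\mathscr C}\int hq\,d\lambda=\operatorname*{ess\,sup}_{\theta\sim\nu}\int h(x,\theta(x))\,Q(dx).$$

Put $h_w(x,y)=(2w)^{-1}\int_{-w}^wh(x,y+t)\,dt$. By Lemma 1, adding a constant to $\theta$ preserves $\nu$-null sets. Fubini's theorem then gives

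$$\int h_w(x,\theta(x))\,Q(dx)\le m\tag{17}$$

for $\nu$-almost every $\theta$.

The function $h_w$ is bounded and Lipschitz in $y$, and $\nu$ has full support. So (17) holds for every continuous $\theta$. It then holds for every Borel $\theta$, since such a function is a $Q$-almost everywhere limit of continuous ones.

Let $\theta(x)$ be the $u$-quantile of $P_x$, and integrate (17) over $u\in(0,1)$. This gives $Ph_w\le m$. As $w\to0$, we have $h_w\to h$ $\lambda$-almost everywhere, and hence $P$-almost everywhere. Thus $Ph\le m$, a contradiction.

Now choose $q_k\in\mathscr C$ converging to $p$ almost everywhere. For $0<t<1$, the densities $\tilde q_k=(1-t)q_k+t$ are positive and belong to $\mathscr C$. The functions $\log(p/\tilde q_k)$ are bounded above by $(\log p)_++\log(1/t)$, which is $P$-integrable. By Fatou's lemma,

$$\limsup_kP\log(p/\tilde q_k)\le-\log(1-t).$$

Taking $t$ small and then $k$ large completes the proof. □
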